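\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bbm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}
\def\IND{\mathbbm{1}}

\begin{document}
\title{\bf The Optimal Convex Loss for a Given Class and a Given Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Let $F$ be a convex class of functions on a probability space $(\Omega,\mu)$, let $X$ be distributed according to $\mu$, and consider the target
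$$
Y=f^*(X)+W,
$$
where $f^* \in F$ is unknown and the noise $W$ is symmetric and independent of $X$. Nothing else will be assumed on $W$: it may have atoms, a bounded support, or no moments at all. One would like to estimate $f^*$ from $N$ independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$.

Empirical risk minimization (ERM) does so by minimizing in $F$ the functional $P_N\ell_f=N^{-1}\sum_{i=1}^N \ell(Y_i-f(X_i))$. Since the noise is symmetric, all the reasonable losses aim at the same function $f^*$, and the learner is free to choose among them.

\begin{Definition}
A loss is an even, convex function $\ell:\R\to\R_+$ that vanishes at $0$ and nowhere else. No smoothness or growth condition is imposed.
\end{Definition}

The accuracy that a loss can guarantee is the radius of the random set
$$
V_\ell=\{f \in F: P_N\ell_f \leq P_N \ell_{f^*}\}
$$
around $f^*$. This set contains every empirical minimizer, and when $W=0$ it is the version space. Let $D$ be the unit ball of $L_2(\mu)$.

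\begin{Problem} \label{qu:main}
Given $F$, $W$ and $r>0$, find the smallest sample size for which some loss ensures that $V_\ell \subset f^*+rD$ with high probability, and identify that loss.
\end{Problem}

We will show that the answer is a ratio of two numbers. The numerator is a local dimension of the class. The denominator is an explicit functional of the noise, which is the same for all classes, including heavy-tailed ones.

\subsection{What is known}
Our starting point is Mendelson's article \cite{M14}, which develops a theory of ERM for general convex losses under a small-ball condition, and proposes to calibrate the loss to the class and the noise. Set $H=F-f^*$ and $H_r=H\cap rD$, let $\E\|G\|_{H_r}$ be the expected supremum of the canonical gaussian process indexed by $H_r$, and put
$$
k_G(r)=\left(\frac{\E\|G\|_{H_r}}{r}\right)^2.
$$
It follows from \cite{M14} that if $F$ is subgaussian and $\sigma=\|W\|_{L_2}$, a calibrated Huber loss has accuracy $r$ once
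\begin{equation} \label{eq:benchmark}
N \gtrsim k_G(r)\cdot\max\{1,\sigma^2/r^2\}.
\end{equation}
The two terms in the maximum are the low-noise and the high-noise regimes of \cite{M14}. When $W$ is gaussian there is a corresponding minimax lower bound, with a local entropy in place of $k_G$ \cite{LM,M15}. Later work has widened the range of classes, losses and procedures for which estimates of this type hold (see, e.g., \cite{CLL,BM,M26}). It does not say whether another loss would do better for the noise at hand.

That question has been studied in linear regression in $\R^d$. Bean, Bickel, El Karoui and Yu \cite{BBEY} found the optimal loss for a gaussian design and a log-concave noise when $d/N$ converges. Feng, Kao, Xu and Samworth \cite{FKXS} found the convex loss with the smallest asymptotic variance for fixed $d$ and a regular noise density; the role of the Fisher information is then played by their {\it antitonic information}. Irregular noise behaves quite differently. A bounded support may lead to rates faster than $N^{-1/2}$ \cite{YN,KXZ}. And if only a fraction $\alpha$ of the observations is noise-free, $d/\alpha^2$ observations suffice for the Huber loss \cite{DNS}, while Compton and Schramm \cite{CS} showed that in their planted regression model no convex loss recovers $f^*$ exactly with substantially fewer. We are not aware of a result that covers every noise, or of a lower bound that is specific to convex losses and applies to general classes.

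\subsection{The main results}
Write $W=\eps q(U)$, where $\eps$ is a symmetric sign, $U$ is an independent uniform variable in $(0,1]$, and $q:(0,1]\to\R_+$ is the non-increasing rearrangement of $|W|$.

\begin{Definition} \label{def:I}
For $j \geq 1$ let $A_j=(2^{-j},2^{-j+1}]$, and set
$$
Q_j(r)=\max_{t \in \R} Pr\big(q(U)\in[t,t+r] \ \big| \ U \in A_j\big), \qquad I_W(r)=\sum_{j\geq 1}2^{-j}Q_j^2(r).
$$
\end{Definition}
Thus $Q_j$ is the concentration function of the $j$-th dyadic layer of the noise, and $I_W(r)\in(0,1]$ is the mean of its square. As for the class, we need two relatives of $k_G$. Let $(\eps_i)$ be independent signs, and set
$$
k_R(r)=\frac{1}{r^2}\Big(\sup_{a}\, \E \sup_{h \in H_r}\sum_i \eps_i a_i h(X_i)\Big)^2,
$$
where $a$ ranges over finite sequences with $\sum_i a_i^2\leq 1$. Let $k_E(r)$ be the logarithm of the largest cardinality of an $r$-separated subset of $F$ whose diameter is at most $8r$.

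Our first result uses only the small-ball condition, in its equivalent form of an $L_1$--$L_2$ norm equivalence.

\begin{Theorem} \label{thm:upper}
Assume that $\|h\|_{L_1}\geq\kappa\|h\|_{L_2}$ for every $h \in H$. For every $W$ and $r>0$ there is an explicit piecewise linear loss $\ell$, which depends only on $\kappa r$ and on the law of $W$, for which
$$
Pr(V_\ell\not\subset f^*+rD)\leq 2\exp(-c\kappa^2NI_W(r))+\frac{C}{\kappa^2}\sqrt{\frac{k_R(r)}{NI_W(r)}}.
$$
If $H$ is $L$-subgaussian and $NI_W(r)\geq C(L)k_G(r)$, that probability is at most $3\exp(-c(L)NI_W(r))$.
\end{Theorem}

The main result is that no loss has a better dependence on the noise, in any convex class that satisfies a weak moment condition.

\begin{Theorem} \label{thm:lower}
For $p>2$ and $L\geq1$ there are constants $c_0,c_1>0$ that depend only on $p$ and $L$ for which the following holds. Let $F$ be convex and assume that $\|f-g\|_{L_p}\leq L\|f-g\|_{L_2}$ for every $f,g\in F$. If
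$$
1+NI_W(r)\leq c_0k_E(r),
$$
then for every loss $\ell$ there is $f^*\in F$ for which, with probability at least $c_1$, $V_\ell$ contains a function whose distance from $f^*$ is at least $r/2$.
\end{Theorem}

This is not a minimax lower bound, and in general it cannot be derived from one. For example, if $Pr(W=0)=\alpha$ and $W$ has no other atom, about $d/\alpha$ gaussian measurements determine a vector in $\R^d$, while convex losses may need $d/\alpha^2$.

Let $N^*(r)$ be the sample size in Problem \ref{qu:main}, with the inclusion required for every $f^*\in F$ and with probability $1-c_1/2$. As soon as $k_E(3r)$ exceeds a constant, the two theorems give
\begin{equation} \label{eq:answer}
\frac{k_E(3r)}{I_W(r)} \ \lesssim_{p,L} \ N^*(r) \ \lesssim_{p,L} \ \frac{\sup_{f^*\in F}k_R(r)}{I_W(r)}.
\end{equation}
The ratio between the two sides does not involve the noise. It is the familiar gap between entropy and width, and it is bounded, for example, when $F$ is a subspace, or $B_1^n$ with an isotropic subgaussian measure. For gaussian classes the gap can be closed for every $F$ and every $f^*$.

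\begin{Theorem} \label{thm:gauss}
There is an absolute constant $\eta>0$ for which the following holds. Assume that $(h(X))_{h\in H}$ is a centred gaussian process, that $H$ contains a function of norm $r$, and that $k=k_G(r)$ is finite and satisfies
$$
NI_W(r)+\log(eN)\leq\eta^2k.
$$
Then each of the following holds with probability at least $1-C\exp(-ck)$.
\begin{description}
\item{1.} There is $f\in F$ with $\|f-f^*\|_{L_2}\geq r/2$ that belongs to $V_\ell$ for all the losses $\ell$ simultaneously.
\item{2.} If $k\leq N$ and $\rho$ satisfies $\E\|G\|_{H_\rho}\leq\frac12\E\|G\|_{H_r}$, no function in $f^*+\rho D$ is an empirical minimizer for any loss.
\end{description}
\end{Theorem}
In particular, it does not help to select the loss after seeing the data and $f^*$.

Finally, in linear regression the lower bound holds for every measure $\mu$. We say that $\zeta\in L_2$, defined on the same space as $W$, is a {\it dominating score} for $W$ if
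\begin{equation} \label{eq:score}
\E\phi^\prime(W)\leq\E\zeta\phi(W) \ \ \mbox{for every bounded, non-decreasing } \phi\in C^1(\R).
\end{equation}

\begin{Theorem} \label{thm:linear}
Let $F$ be any $d$-dimensional subspace of $L_2(\mu)$, let $\ell$ be any loss, and denote by ${\cal E}$ the supremum of $\|\hat f-f^*\|_{L_2}$ over the empirical minimizers $\hat f$.
\begin{description}
\item{1.} $Pr(V_\ell\subset f^*+rD)\leq C\sqrt{NI_W(r)/d}$.
\item{2.} There is a symmetric noise $W^\prime$ that depends only on $W$ and $r$ and satisfies $|W^\prime-W|\leq r$, under which $Pr({\cal E}\leq r)\leq C\sqrt{NI_W(r)/d}$.
\item{3.} If $\zeta$ is a dominating score for $W$, then $\E{\cal E}^2\geq d/(N\E\zeta^2)$.
\end{description}
\end{Theorem}
Hence, under the small-ball condition alone, the best convex loss in linear regression requires $N\sim d/I_W(r)$ observations. Also, up to its sign, the projected score of \cite{FKXS} is a dominating score whenever its second moment, the antitonic information, is finite. Part 3 therefore turns the asymptotic efficiency bound of \cite{FKXS} into an inequality that holds with constant one for all $N$, $d$ and $\mu$.

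\begin{Remark}
Let us point out what is not proved here. The loss in Theorem \ref{thm:upper} depends on the law of the noise, and we do not estimate it from the data. Theorem \ref{thm:lower} concerns $V_\ell$; outside the gaussian case, our lower bounds on the minimizer itself need either a condition on the loss and the class (Corollary \ref{cor:erm}) or some smoothness of the noise (parts 2 and 3 of Theorem \ref{thm:linear}). And unlike \cite{M14}, we do not treat noise that depends on $X$.
\end{Remark}

\subsection{Some notation}
Positive absolute constants are denoted by $c$, $C$, $c_2$, etc., and $c(L)$ is a constant that depends only on $L$. The symbols $\lesssim$ and $\sim$ denote inequality and equivalence up to constants, with subscripts indicating a dependence on parameters. The class $H$ is $L$-subgaussian if $\|h-h^\prime\|_{\psi_2}\leq L\|h-h^\prime\|_{L_2}$ for all $h,h^\prime\in H$. The right derivative of $\ell$ is $\ell^\prime$, and $|A|$ is the cardinality or the Lebesgue measure of $A$. For $x\in\R^N$, $x^*$ is the non-increasing rearrangement of $(|x_i|)_{i=1}^N$. Measurability questions are ignored.

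Throughout, $W_i=\eps_iw_i$ for $w_i=q(U_i)$, and $\Gamma h=(\eps_ih(X_i))_{i=1}^N$. Thus, up to signs, the residual vector of $f^*+h$ is $w-\Gamma h$.

\subsection{The organization of the article}
Section \ref{sec:noise} collects the properties of $I_W$. Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}, and the three lower bounds in Sections \ref{sec:lower}--\ref{sec:linear}, which are independent of each other. Examples appear in Section \ref{sec:examples}.

\section{Preliminary estimates on the noise} \label{sec:noise}
Clearly $I_W$ is non-decreasing, and $I_W(nr)\leq n^2I_W(r)$ for every integer $n \geq 1$. Moreover, $q(A_1)\subset[0,\sigma]$ for $\sigma=q(1/2)$, which is a median of $|W|$. Hence $Q_1(r)\geq\frac12\min\{1,r/\sigma\}$, and
\begin{equation} \label{eq:worst}
I_W(r)\geq\frac18\min\{1,r^2/\sigma^2\}.
\end{equation}

The next lemma shows that if $I_W(r)$ is small, the noise cannot cluster on short intervals. Fix $r$, write $I=I_W(r)$ and define, on $(0,\infty)$,
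$$
b=\sum_{j\geq1}Q_j(r)\IND_{(0,2^{-j+1}]} \ \ \ {\rm and} \ \ \ B(v)=\int_0^vb(u)du.
$$
The function $B$ is concave, and so $B(\lambda v)\leq\lambda B(v)$ for $\lambda\geq1$.

\begin{Lemma} \label{lemma:noise}
With this notation,
\begin{description}
\item{1.} $\|b\|_{L_2(0,1)}\leq4\sqrt I$, and therefore $B(v)\leq4\sqrt{Iv}$.
\item{2.} If $J\subset\R$ is an interval of length $x$, then $|\{u\leq v:q(u)\in J\}|\leq(1+x/r)B(v)$.
\item{3.} If $0<u\leq v\leq1$, then $\sqrt v-\sqrt u\leq4\sqrt I\left(1+(q(u)-q(v))/r\right)$.
\end{description}
\end{Lemma}

\proof The norm of $b$ is the $\ell_2$ norm of the sequence
$$
2^{-i/2}\sum_{j\leq i}Q_j=\sum_{j\leq i}2^{-(i-j)/2}\cdot2^{-j/2}Q_j,
$$
which is at most $(1-2^{-1/2})^{-1}\sqrt I$ by Young's inequality. Next, $J$ is covered by at most $1+x/r$ intervals of length $r$. The preimage of each one meets $A_j$ in a set of measure at most $2^{-j}Q_j$, and $A_j$ meets $(0,v]$ only if $2^{-j}<v$. Since $\sum_{2^{-j}<v}2^{-j}Q_j\leq B(v)$, part 2 follows. Applying it to $J=[q(v),q(u)]$ gives $v-u\leq(1+|J|/r)\cdot4\sqrt{Iv}$, and it remains to note that $\sqrt v-\sqrt u\leq(v-u)/\sqrt v$.
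\endproof

We also need an elementary inequality. Let $w,t\geq0$, and let $\chi\in\{0,1\}$ be $1$ if $w>t$ and $0$ if $w<t$; either value is allowed when $w=t$. Then for every $z\in\R$,
\begin{equation} \label{eq:hinge}
(|w-z|-t)_+-(w-t)_+\leq-\chi z+2|z|\IND_{\{|w-t|\leq|z|\}}.
\end{equation}
Indeed, equality holds if $|z|<|w-t|$, and otherwise $|z|$ separates the two sides.

\section{A loss that fits the noise} \label{sec:upper}
The loss has one kink in each dyadic layer of the noise, placed where that layer is most concentrated. Set $s=\kappa r/2$. In this section $Q_j$, $b$ and $I$ refer to the scale $s$, and thus $I\geq\kappa^2I_W(r)/9$.

For every $j$ there is an interval $J_j\subset A_j$ of length $2^{-j}Q_j$ on which $q$ varies by at most $s$. Let $y_j$ be any point in $q(J_j)$, let $j_0$ be the first integer for which $2^{-j_0}\leq I/2$, and define
\begin{equation} \label{eq:loss}
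\ell(t)=\sqrt I\,|t|+\sum_{j\leq j_0}Q_j\cdot(|t|-y_j)_+.
\end{equation}
Since $Q_j\leq1$ and $2^{j_0}<4/I$,
\begin{equation} \label{eq:j0}
\sum_{j\leq j_0}2^{-j}Q_j^2\geq I/2 \ \ \ {\rm and} \ \ \ \sum_{j\leq j_0}Q_j\leq(2^{j_0+1}I)^{1/2}\leq3.
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
If $U_i\in A_n$, set $n_i=\min\{n,j_0\}$ and
$$
\phi_i(z)=\sqrt Iz+\sum_{j\leq n_i}Q_j\big((w_i+z-y_j)_+-(w_i-y_j)_+\big).
$$
The terms of \eqref{eq:loss} with $j>n$ are nonnegative and vanish at $w_i$. Therefore $\ell(w_i+z)-\ell(w_i)\geq\phi_i(z)$ for every $z$. The function $\phi_i$ is convex, vanishes at $0$, and is Lipschitz with constant
$$
a_i=\sqrt I+\sum_{j\leq n_i}Q_j\leq\min\{4,\sqrt I+b(U_i)\}.
$$
Put $\gamma_i=\sum_{j\leq j_0}Q_j\IND_{\{U_i\in J_j\}}\in[0,1]$. By \eqref{eq:j0} and Lemma \ref{lemma:noise}, $\E\gamma_i\geq I/2$ and $\E a_i^2\leq25I$. Bernstein's inequality shows that with probability at least $1-2\exp(-cNI)$,
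$$
\sum_{i=1}^N\gamma_i\geq NI/4 \ \ \ {\rm and} \ \ \ \|a\|_2\leq7\sqrt{NI}.
$$
Condition on such a realization of $(U_i)_{i=1}^N$. The even part of $\phi_i$ is
$$
\bar\phi_i(z)=\frac12\sum_{j\leq n_i}Q_j\cdot(|z|-|w_i-y_j|)_+,
$$
and so $\bar\phi_i(2s)\geq s\gamma_i/2$. If $h\in H$ and $\|h\|_{L_2}=r$, then $\|h\|_{L_1}\geq2s$, and by Jensen's inequality
$$
\sum_{i=1}^N\E\phi_i(-\eps_ih(X_i))\geq\sum_{i=1}^N\bar\phi_i(\|h\|_{L_1})\geq sNI/8.
$$
Let $Z=\sup_{h\in H_r}\sum_i\big(\E\phi_i(-\eps_ih(X_i))-\phi_i(-\eps_ih(X_i))\big)\geq0$. If $Z<sNI/8$, then $V_\ell$ contains no function at distance exactly $r$ from $f^*$. As $V_\ell$ is convex and contains $f^*$, it is then a subset of $f^*+rD$.

By symmetrization and contraction \cite{LT}, $\E Z\leq2\|a\|_2r\sqrt{k_R(r)}$, and the first claim follows from Markov's inequality. If $H$ is $L$-subgaussian, one may take $\kappa=c(L)$. The same two inequalities for moments, followed by generic chaining and the majorizing measures theorem \cite{Tal}, give
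$$
\|Z\|_{L_u}\leq CL\|a\|_2\,r\big(\sqrt{k_G(r)}+\sqrt u\big) \ \ \ \mbox{for } u\geq1.
$$
The second claim follows by taking $u=c(L)NI$; it is trivial if that number is smaller than $1$.
\endproof

\section{A lower bound without concentration} \label{sec:lower}
The idea of the proof of Theorem \ref{thm:lower} is to split the sample into blocks, whose number is a small multiple of the entropy of $F$. Up to an error that is controlled by $I_W(r)$, each block affects the empirical risk through a few linear functionals. A convex class leaves room to move even when all these functionals are frozen. One may therefore visit the blocks one at a time and improve the fit on each block without disturbing the others.

Write $I=I_W(r)$. Fix a finite $r$-separated set $T\subset F$ of diameter at most $8r$ for which $k=\log|T|$ satisfies $1+NI\leq c_0k$. By translating $F$ we may assume that $0\in T$, and so $\|f\|_{L_2}\leq8r$ and $\|f\|_{L_p}\leq8Lr$ on ${\rm conv}(T)$. By H\"older's inequality, $\|h\|_{L_1}\geq\kappa\|h\|_{L_2}$ on $F-F$, for some $\kappa=\kappa(p,L)$.

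\subsection{A self-similar measure}
Let $(t_j)_{j\geq0}$ be independent and uniformly distributed in $T$, set $\lambda=1/32$, and let $\pi$ be the law of
$$
f=(1-\lambda)\sum_{j\geq0}\lambda^jt_j\in{\rm conv}(T).
$$
Since $\|f-t_0\|_{L_2}\leq r/4$, two such functions with different `first digits' $t_0$ are at least $r/2$ apart. The reason for this choice is that even an exact linear measurement of $f$ reveals only a bounded amount of information on $t_0$. This is an instance of the relation between projection entropy and dimension of self-similar measures \cite{FH}, and we include a direct proof.

\begin{Lemma} \label{lemma:fano}
Let $f$ be distributed according to $\pi$ and independent of a random element ${\cal D}$. Let $O$ consist of the values at $f$ of $M$ linear functionals, where $M$ and the functionals depend on ${\cal D}$, and of finitely many integer-valued functions $K_i$ of $(f,{\cal D})$. If $\tilde f$ takes values in the support of $\pi$ and is conditionally independent of $f$ given $(O,{\cal D})$, then
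$$
Pr(\|f-\tilde f\|_{L_2}<r/2)\leq\frac1k\Big(1+4\E M+\sum_i{\rm Ent}(K_i|{\cal D})\Big),
$$
where ${\rm Ent}$ is the Shannon entropy.
\end{Lemma}

\proof Denote mutual information by ${\cal I}$. By Fano's inequality and the chain rule, it suffices to show that ${\cal I}(t_0;\Lambda f)\leq M\log(1/\lambda)$ for every fixed linear map $\Lambda$ into $\R^M$. Let $g$ be an independent standard gaussian vector in $\R^M$ and set $\Theta(s)={\cal I}(f;\Lambda f+sg)$. Since $\Lambda f$ is bounded, $\Theta(s)\leq M\log(1/s)+O(1)$ as $s\to0$. Also, $f=(1-\lambda)t_0+\lambda f^\prime$, where $f^\prime$ is distributed according to $\pi$ and is independent of $t_0$. Hence
$$
\Theta(s)={\cal I}(t_0;\Lambda f+sg)+\Theta(s/\lambda),
$$
and $\sum_{j=1}^J{\cal I}(t_0;\Lambda f+\lambda^jg)\leq\Theta(\lambda^J)\leq JM\log(1/\lambda)+O(1)$. Divide by $J$, let $J\to\infty$, and use the lower semicontinuity of mutual information under weak convergence.
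\endproof

\subsection{The construction of a competitor}
Let $0<\eta<1/26$ be a constant to be chosen in terms of $\kappa$. The constant $c_0$ is chosen afterwards and is much smaller than $\eta$. Set $n=\lceil N/(\eta k)\rceil$.

If $n\leq3$, then $N\leq3\eta k$. Draw $f^*$ according to $\pi$, and draw $f$ according to $\pi$ conditioned on agreeing with $f^*$ at $X_1,...,X_N$. Then $f\in V_\ell$, and by Lemma \ref{lemma:fano}, $\|f-f^*\|_{L_2}\geq r/2$ with probability at least $1/2$. This proves the theorem in that case.

From here on $n\geq4$, and so $1\leq\eta k/2\leq N/n\leq\eta k$. Set $\delta=\sqrt{nI}$, and note that $\delta^2\leq2c_0/\eta$ is as small as we wish. Split $\{1,...,N\}$ into $m=\lfloor N/n\rfloor\geq N/(2n)$ blocks $G_1,...,G_m$ of cardinality $n$ and a remainder $G_{m+1}$. Call an index $i$ {\it extreme} if $U_i\leq1/n$, and put
$$
y=q\Big(\frac1{4n}\Big), \qquad s(v)=\frac r{100}\sqrt{\frac{\max\{v,1/n\}}I}.
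$$
For $\delta\leq1/10$, part 3 of Lemma \ref{lemma:noise} implies that
\begin{equation} \label{eq:gap}
q(v/4)>q(v)+s(v) \ \ \ \mbox{for } 1/n\leq v\leq1,
\end{equation}
as otherwise $\sqrt v/2\leq4\sqrt I+\sqrt v/25\leq(4\delta+1/25)\sqrt v$. In particular $y\geq q(1/4)>s(1)$, and
\begin{equation} \label{eq:room}
s(U_i)\leq w_i \ \mbox{ if $i$ is extreme}, \qquad w_i+s(U_i)\leq y \ \mbox{ otherwise}.
\end{equation}
The loss enters through the truncated derivative
$$
a(u)=\ell^\prime(\min\{q(u),y\}), \qquad a_i=a(U_i), \qquad \alpha=\|a\|_{L_2(0,1)}.
$$
Since $a=\ell^\prime(y)>0$ on $(0,1/(4n)]$, one has $\alpha>0$ and $\|a\|_{L_\infty}\leq2\sqrt n\alpha$.

For $i\in G_j$ write $\eps_i=\tau_j\eps_i^\prime$, where all the $\tau_j$ and $\eps_i^\prime$ are independent symmetric signs, and let ${\cal D}=(X_i,U_i,\eps_i^\prime)_{i=1}^N$. For $f\in{\rm conv}(T)$, let $O_j(f)$ be the list that consists of
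\begin{description}
\item{$\bullet$} the values $f(X_i)$ at the extreme indices $i\in G_j$;
\item{$\bullet$} the sum $\sum_{i\in G_j}a_i\eps_i^\prime f(X_i)$;
\item{$\bullet$} the integers $K_i(f)=\lfloor f(X_i)/s(U_i)+1/2\rfloor$ for $i\in G_j$.
\end{description}
The integers are used as in the partial colouring method \cite{Beck}: they have a small entropy, and fixing them keeps differences small.

Let $f_0=f^*$ be distributed according to $\pi$, independently of everything else. For $j=1,...,m$, draw $g_j$ according to $\pi$ conditioned on $O_l(g_j)=O_l(f_{j-1})$ for all $l\neq j$. Set $h_j=g_j-f_{j-1}$ and $S_j=\sum_{i\in G_j}a_i\eps_ih_j(X_i)$. The step is {\it accepted} if
\begin{description}
\item{(a)} $K_i(g_j)=K_i(f_{j-1})=0$ for every $i\in G_j$, and
\item{(b)} $S_j\geq0$, and $\eps_ih_j(X_i)\geq0$ for every extreme $i\in G_j$.
\end{description}
Put $f_j=g_j$ if the step is accepted and $f_j=f_{j-1}$ if it is not. At the end, draw $f_{m+1}$ according to $\pi$ conditioned on $O_l(f_{m+1})=O_l(f_m)$ for all $l$. This is the competitor.

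Let $\xi_j=S_j\IND_{\{\mbox{\scriptsize step $j$ is accepted}\}}\geq0$ and $z=\Gamma(f_{m+1}-f^*)$. The list $O_j$ can change only at step $j$, and the integers $K_i$ never change. Therefore
\begin{equation} \label{eq:z}
\sum_{i=1}^Na_iz_i=\sum_{j=1}^m\xi_j, \qquad |z_i|\leq s(U_i) \mbox{ for all } i, \qquad z_i\geq0 \mbox{ for extreme } i.
\end{equation}

The key fact is that although each step favours one direction, the law of the function does not change.

\begin{Lemma} \label{lemma:stationary}
Each $f_j$ is distributed according to $\pi$ and is independent of ${\cal D}$. For $1\leq j\leq m$, the pair $(f_{j-1},g_j)$ is independent of $(X_i,U_i,\eps_i)_{i\in G_j}$. Moreover, each of the functions $h_1,...,h_m$ and $f_{m+1}-f^*$ has norm at least $r/2$ with probability at least $1-13\eta$.
\end{Lemma}

\proof We show by induction that given ${\cal D}$ and $(\tau_l)_{l>j}$, the law of $f_j$ is $\pi$. Assume that this holds for $j-1$. Given ${\cal D}$ and $(\tau_l)_{l\geq j}$, the pair $(f_{j-1},g_j)$ is then exchangeable, and its law depends only on the part of ${\cal D}$ outside $G_j$. This gives the second assertion. Exchanging the two functions and reversing $\tau_j$ preserves the joint law, and it also preserves (a) and (b). Hence, after averaging over $\tau_j$, the functions $g_j$ and $f_{j-1}$ have the same law on the event that the step is accepted, and the law of $f_j$ is $\pi$. The final draw clearly preserves $\pi$.

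For the last assertion we apply Lemma \ref{lemma:fano}, with $(f,\tilde f)=(g_j,f_{j-1})$ or $(f_{m+1},f^*)$, and with the lists that are frozen in the corresponding draw. The expected number of linear functionals is at most $N/n+m+1\leq3\eta k$. Since $|\lfloor x+1/2\rfloor|\leq|2x|^p$,
$$
\E(|K_i|\,\big|\,U_i)\leq\left(\frac{16Lr}{s(U_i)}\right)^p\lesssim_{p,L}\left(\frac I{\max\{U_i,1/n\}}\right)^{p/2}.
$$
A comparison with a two-sided geometric law shows that for $0<\theta<1$, every integer-valued $K$ satisfies ${\rm Ent}(K)\leq C(\theta)(\E|K|)^\theta$. Choose $\theta$ for which $\beta=p\theta/2>1$. Then
$$
{\rm Ent}(K_i|{\cal D})\leq{\rm Ent}(K_i|U_i)\lesssim_{p,L}\int_0^1\left(\frac I{\max\{u,1/n\}}\right)^\beta du\lesssim_pI(nI)^{\beta-1}\leq I.
$$
The bound in Lemma \ref{lemma:fano} is thus at most $12\eta+C(p,L)c_0\leq13\eta$.
\endproof

\subsection{The gain and the cost}
\begin{Lemma} \label{lemma:gain}
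If $\delta\leq c\kappa$, then with probability at least $c_2\kappa^2$, \ $\sum_{j=1}^m\xi_j\geq c_3\kappa\,mr\sqrt n\alpha$.
\end{Lemma}

\proof Condition on $(f_{j-1},g_j)$. By Lemma \ref{lemma:stationary} this does not affect the data in $G_j$. In particular, $\|S_j\|_{L_2}\leq8r\sqrt n\alpha$.

Assume that $\|h_j\|_{L_2}\geq r/2$, and let $M$ be the number of extreme indices in $G_j$. Condition (b) holds if $\eps_ih_j(X_i)\geq0$ at every extreme index and the sum of the other terms of $S_j$ is nonnegative. Averaging over the signs and using Khintchine's inequality,
$$
\E_\eps S_j\IND_{\rm(b)}\geq c2^{-M}\Big(\sum_{i\in G_j}a_i^2h_j^2(X_i)\Big)^{1/2}.
$$
Set $A=\sum_{i\in G_j}a_i^2$. By Jensen's inequality with respect to the $X_i$'s,
$$
\E S_j\IND_{\rm(b)}\geq c\|h_j\|_{L_1}\E\big(2^{-M}\sqrt A\big).
$$
Now $\E A=n\alpha^2$, and $\E A^2\leq5n^2\alpha^4$ because $a_i^2\leq4n\alpha^2$. The Paley--Zygmund inequality gives $Pr(A\geq n\alpha^2/2)\geq1/20$, while $Pr(M>40)\leq1/40$ as $\E M=1$. Hence $\E S_j\IND_{\rm(b)}\geq c\kappa r\sqrt n\alpha$.

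Next, $K_i(f)\neq0$ implies that $U_i\leq200^2If^2(X_i)/r^2$. It follows that (a) fails with probability at most $CnI=C\delta^2$. By the Cauchy--Schwarz inequality, imposing (a) reduces the expectation by at most $C\delta r\sqrt n\alpha$.

Removing the conditioning, $\E\xi_j\geq c\kappa r\sqrt n\alpha$ and $\|\xi_j\|_{L_2}\leq8r\sqrt n\alpha$. The claim follows from the triangle inequality in $L_2$ and the Paley--Zygmund inequality, applied to $\sum_j\xi_j$.
\endproof

\begin{Lemma} \label{lemma:cost}
There is a random variable $R\geq0$ with $\E R\leq C\delta\,mr\sqrt n\alpha$, for which
$$
\sum_{i=1}^N\big(\ell(w_i-z_i)-\ell(w_i)\big)\leq-\sum_{j=1}^m\xi_j+R.
$$
\end{Lemma}

\proof Write $\ell(x)=\int_{[0,\infty)}(|x|-t)_+d\nu(t)$, where $\nu([0,t])=\ell^\prime(t)$. The levels $t>y$ make a non-positive contribution, however quickly $\ell$ grows. Indeed, by \eqref{eq:room} and \eqref{eq:z}, $|w_i-z_i|\leq w_i$ if $i$ is extreme, and $|w_i-z_i|\leq y$ otherwise. For $t\leq y$, use \eqref{eq:hinge} with $\chi=\IND_{\{w_i\geq t\}}$. The linear terms integrate to $-\sum_ia_iz_i$, and so the inequality holds with
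$$
R=2\int_{[0,y]}\sum_{i=1}^N|z_i|\IND_{\{|w_i-t|\leq|z_i|\}}d\nu(t).
$$
Fix $t\leq y$ and let $v_t=|\{u:q(u)\geq t\}|\geq1/(4n)$. If $|q(v)-t|\leq s(v)$, then $v\leq4v_t$. This is obvious when $v\leq1/n$, and otherwise $q(v/4)>t$ by \eqref{eq:gap}. Thus, by part 2 of Lemma \ref{lemma:noise}, for every $x\geq0$,
\begin{equation} \label{eq:window}
Pr\big(|w_i-t|\leq\min\{x,s(U_i)\}\big)\leq4(1+2x/r)B(v_t).
\end{equation}
Since $|z_i|\leq s(U_i)$ and $|z_i|\leq2\max\{|f^*(X_i)|,|f_{m+1}(X_i)|\}$,
$$
|z_i|\IND_{\{|w_i-t|\leq|z_i|\}}\leq\sum_{f\in\{f^*,f_{m+1}\}}2|f(X_i)|\IND_{\{|w_i-t|\leq\min\{2|f(X_i)|,s(U_i)\}\}}.
$$
Each of the two functions is independent of $(X_i,U_i)$ and has norm at most $8r$. By \eqref{eq:window}, the expectation of the right-hand side is at most $CrB(v_t)$. Finally,
$$
\int_{[0,y]}B(v_t)d\nu(t)=\int_0^1b(u)a(u)du\leq4\sqrt I\alpha.
$$
Hence $\E R\leq CNr\sqrt I\alpha$, and $N\sqrt I\leq2mn\sqrt I=2\delta m\sqrt n$.
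\endproof

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Set $c_1=c_2\kappa^2/4$ and $\eta=c_1/13$. Choose $c_0$, and with it $\delta$, small enough for the preceding estimates, and so that $R\leq(c_3\kappa/2)mr\sqrt n\alpha$ with probability at least $1-c_1$. Note that $m\sqrt n\geq\sqrt{\eta kN/8}$. By the last three lemmas, with probability at least $2c_1$, the function $f=f_{m+1}\in F$ satisfies
\begin{equation} \label{eq:strict}
\|f-f^*\|_{L_2}\geq r/2 \ \ \ {\rm and} \ \ \ P_N\ell_f-P_N\ell_{f^*}\leq-c(p,L)\,\alpha r\sqrt{k/N}.
\end{equation}
Since $f^*$ is independent of $(X_i,W_i)_{i=1}^N$, Fubini's theorem provides a deterministic $f^*$ for which such a function exists with probability at least $2c_1$.
\endproof

The margin in \eqref{eq:strict} leads to a lower bound on the minimizer itself, unless the norm of $\ell^\prime(|W|)$ comes from the extreme values of the noise.

\begin{Corollary} \label{cor:erm}
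In the setting of Theorem \ref{thm:lower}, let $k=k_E(r)<N$. Assume that for some $\theta>0$,
$$
\|\ell^\prime(q(U))\IND_{\{U>k/N\}}\|_{L_2}\geq\theta\|\ell^\prime(q(U))\|_{L_2},
$$
and that $\rho\sqrt{k_R(\rho)}\leq c(p,L)\theta r\sqrt k$ for every choice of $f^*$. Then there is $f^*\in F$ for which, with probability at least $c_1$, no empirical minimizer belongs to $f^*+\rho D$. If $F$ is a subspace, one may take $\rho\sim_{p,L}\theta r$.
\end{Corollary}

\proof Here $n\geq4$ and $1/(4n)\leq k/N$, and so $\alpha\geq\theta\|\ell^\prime(q(U))\|_{L_2}$. By convexity, $P_N\ell_{f^*}-P_N\ell_{f^*+h}\leq N^{-1}\sum_i\ell^\prime(w_i)\eps_ih(X_i)$. The supremum of the right-hand side over $H_\rho$ is nonnegative, and its expectation is at most $(\alpha/\theta)\rho\sqrt{k_R(\rho)/N}$. With probability at least $1-c_1$ it is smaller than the margin in \eqref{eq:strict}, and the claim follows from Fubini's theorem, as above.
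\endproof

\section{Gaussian classes} \label{sec:gauss}
Let $I=I_W(r)$ and relabel the sample so that $U_1\leq...\leq U_N$. This does not change the law of $\Gamma$, and now $w=w^*$. Let $P$ be the convex hull of the signed permutations of $w$. If $x\in P$, then $\sum_i\ell(x_i)\leq\sum_i\ell(w_i)$ for every loss. The support function of $P-w$ is
$$
\Delta(a)=\inr{a^*,w}-\inr{a,w}\geq0.
$$
Let $g$ be a standard gaussian vector in $\R^N$, and let ${\cal C}$ be the set of nonnegative, non-increasing vectors in $B_2^N$. It is well known that $\E\sup_{a\in{\cal C}}\inr{a,g}\leq\sqrt{\log(eN)}$ (see \cite{ALMT}).

\begin{Lemma} \label{lemma:width}
Let $m\geq NI+\log(eN)$ be an integer. With probability at least $1-C\exp(-cm)$ with respect to $(U_i)_{i=1}^N$,
$$
\Psi(g)=\sup_{a\in B_2^N}\big(r\inr{a,g}-\Delta(a)\big) \ \ \ \mbox{satisfies} \ \ \ \E_g\Psi(g)\leq Cr\sqrt m.
$$
\end{Lemma}

\proof By scaling we may assume that $r=1$, and since $\Psi(g)\leq\|g\|_2$, that $m\leq N$. With the required probability, $U_n\leq2n/N$ for every $n\geq m$, and every interval $J\subset(0,1]$ contains at most $2N|J|+Cm$ of the $U_i$'s. Both facts follow from Chernoff's inequality, the second by a union bound over the intervals with end-points in $\{0,1/N,...,1\}$. Fix such a sample.

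Let $n\geq m$ and $l\geq1$. By part 3 of Lemma \ref{lemma:noise} and since $I\leq n/N$, the interval $\{u:|q(u)-w_n|\leq l\}$ is contained in $(0,100l^2n/N]$. By part 2, its length is at most $300l^3B(n/N)$. Summing over $l$,
\begin{equation} \label{eq:nu}
\nu_n:=\sum_{i=1}^Ne^{-|w_i-w_n|}\leq C\big(NB(n/N)+m\big).
\end{equation}
In particular, $\nu_m\leq Cm$.

Observe that $\Psi(g)=\sup_{a\in{\cal C}}\inr{a,(w+g)^*-w}$. Write $a=a^\prime+a^{\prime\prime}$, where $a_i^\prime=\min\{a_i,a_m\}$. Both vectors belong to ${\cal C}$, and $a^{\prime\prime}$ is supported on $\{i<m\}$. Set $x_i=(|g_i|-(w_m-w_i)_+)_+$, so that $|w_i+g_i|\leq\max\{w_i,w_m\}+x_i$. The triangle inequality for $v\to\inr{a^{\prime\prime},v^*}$ gives
$$
\inr{a^{\prime\prime},(w+g)^*-w}\leq\|x\|_2, \ \ \ {\rm and} \ \ \ \E\|x\|_2^2\leq m+C\nu_m\leq Cm.
$$

Turning to $a^\prime$, note that $\sum_{i\leq n}v_i^*\leq nw_n+\sum_i(|v_i|-w_n)_+$ for every $v \in \R^N$, with equality for $v=w$. Thus, by \eqref{eq:hinge},
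$$
\sum_{i\leq n}\big((w+g)_i^*-w_i\big)\leq\sum_{i\leq n}g_i+2Z_n, \ \ \ {\rm where} \ \ \ Z_n=\sum_{i=1}^N|g_i|\IND_{\{|g_i|\geq|w_i-w_n|\}}.
$$
Since $\E e^{2|g_1|}\leq15$, one has $\E e^{Z_n}\leq e^{15\nu_n}$. Therefore $Z=\max_n(Z_n-15\nu_n)_+$ satisfies $\E Z\leq\log(N+1)\leq m$. Summation by parts against $a^\prime$ involves only $n\geq m$, and with \eqref{eq:nu} it yields
\begin{align*}
\inr{a^\prime,(w+g)^*-w}&\leq\inr{a^\prime,g}+C\sum_{i=1}^Na_i^\prime N\int_{(i-1)/N}^{i/N}b(u)du+Ca_m(m+Z)\\
&\leq\sup_{v\in{\cal C}}\inr{v,g}+C\sqrt{NI}+C(m+Z)/\sqrt m.
\end{align*}
The expectation of the last expression is at most $C\sqrt m$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:gauss}.}
Set $m=\lceil\eta^2k\rceil\leq2\eta^2k$ and condition on a sample $(U_i)_{i=1}^N$ as in Lemma \ref{lemma:width}. Gordon's min-max theorem \cite{Gor} (see \cite{TOH} for this form) states that for $H^\prime\subset H_r$ and $t\in\R$,
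\begin{align*}
&Pr\Big(\inf_{a\in S^{N-1}}\sup_{h\in H^\prime}\big(\inr{a,\Gamma h}+\Delta(a)\big)<t\Big)\\
&\qquad\leq2Pr\Big(\inf_{a\in S^{N-1}}\sup_{h\in H^\prime}\big(G_h+\|h\|_{L_2}\inr{a,g}+\Delta(a)\big)\leq t\Big),
\end{align*}
where $G$ and $g$ are independent. The variable on the right is at least $\sup_{H^\prime}G_h-\Psi(-g)$. By gaussian concentration, with probability at least $1-C\exp(-cm)$,
\begin{equation} \label{eq:gordon}
\Delta(a)+\sup_{h\in H^\prime}\inr{a,\Gamma h}\geq\E\|G\|_{H^\prime}-Cr\sqrt m \ \ \ \mbox{for every } a\in S^{N-1}.
\end{equation}

For part 1, fix $h_0\in H$ of norm $r$ and let $H^\prime=\frac34h_0+\frac14H_r$. This is a convex subset of $H_r$, its members have norm at least $r/2$, and $\E\|G\|_{H^\prime}=r\sqrt k/4$. The left-hand side of \eqref{eq:gordon} is the support function of the convex set $P-w+\Gamma H^\prime$. If $\eta$ is small, it is at least $r\sqrt k/8$ on the sphere, and so that set contains $0$. Hence $w-\Gamma h\in P$ for some $h\in H^\prime$, and $f=f^*+h$ is the required function.

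For part 2, use \eqref{eq:gordon} with $H^\prime=H_r$. Since $\rho\leq r$, the Chevet--Gordon inequality \cite{Gor} and gaussian concentration show that with probability at least $1-\exp(-cm)$,
\begin{equation} \label{eq:chevet}
\sup_{a\in{\cal C},\ h\in H_\rho}\inr{a,\Gamma h}\leq\E\|G\|_{H_\rho}+Cr\sqrt m\leq\frac23r\sqrt k.
\end{equation}
Suppose that $f^*+h$ is an empirical minimizer for some loss, with $h\in H_\rho$, and set $e=w-\Gamma h$.

First, $e\neq0$. Indeed, $I\leq\eta^2$ because $k\leq N$, and part 3 of Lemma \ref{lemma:noise} gives $q(1/4)\geq10r$ for small $\eta$. As $U_n\leq1/4$ for $n=\lfloor N/8\rfloor\geq m$, it follows that $\|w\|_2>r\sqrt N\geq r\sqrt k$. If $w=\Gamma h$, this contradicts \eqref{eq:chevet} for $a=w/\|w\|_2$.

By optimality, there are $a_i\in\partial\ell(e_i)$ for which $\inr{a,\Gamma u}\leq\inr{a,\Gamma h}$ for all $u\in H$. Since $e\neq0$, also $a\neq0$, and we rescale $a$ to a unit vector. The monotonicity of $\partial\ell$ implies that $\inr{a,e}=\inr{a^*,e^*}\geq\inr{a^*,e}$. Therefore
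$$
\Delta(a)+\sup_{u\in H_r}\inr{a,\Gamma u}\leq\Delta(a)+\inr{a,\Gamma h}\leq\inr{a^*,\Gamma h}\leq\frac23r\sqrt k,
$$
which contradicts \eqref{eq:gordon}.
\endproof

\section{Linear regression with an arbitrary design} \label{sec:linear}
The proof of Theorem \ref{thm:linear} counts degrees of freedom, in the spirit of Stein \cite{Stein}. For a convex loss, each fitted value is a non-decreasing function of its own response, and so \eqref{eq:score} can replace integration by parts. We begin by showing that every noise has a dominating score after a small perturbation.

\begin{Lemma} \label{lemma:score}
Let $S$ be independent of $(\eps,U)$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $W^\prime=W+rS$ has a symmetric dominating score $\zeta$ with $\E\zeta^2\leq CI_W(r)/r^2$.
\end{Lemma}

\proof Let $I=I_W(r)$ and $u_0=576I$, and set $\zeta=\zeta_1+\zeta_2$, where
$$
\zeta_1=\frac\pi r\tan(\pi S/2)\IND_{\{U\leq u_0\}}, \qquad \zeta_2=\frac{12}r{\rm sgn}(W^\prime)b(U).
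$$
Clearly $\zeta$ is symmetric and $\E\zeta^2\leq CI/r^2$. Integration by parts in $S$ gives $\E\phi^\prime(W^\prime)\IND_{\{U\leq u_0\}}=\E\zeta_1\phi(W^\prime)$. Also, $\E\zeta_2\phi(W^\prime)=\int\phi^\prime(t)\E\zeta_2\IND_{\{W^\prime>t\}}dt$. It therefore suffices to show that for every $t$, the density $p(t)$ of $W^\prime$ on the event $\{U>u_0\}$ is at most
$$
\E\zeta_2\IND_{\{W^\prime>t\}}=\frac6r\E b(U)\IND_{\{|W^\prime|>|t|\}}.
$$
Assume that $p(t)>0$, and let $u<v$ be the end-points of the interval on which $\big|q-|t|\big|\leq r$. Then $v>u_0$ and $p(t)\leq(v-u)/r$. By Lemma \ref{lemma:noise}, $v-u\leq3B(v)\leq12\sqrt{Iv}\leq v/2$. Hence $v\leq2u$ and $p(t)\leq6B(u)/r$. This suffices, because $|W^\prime|>|t|$ whenever $U<u$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:linear}.}
Using an orthonormal basis of $F$, write $h(X_i)=\inr{\beta,x_i}$, where $\|h\|_{L_2}=\|\beta\|_2$ and $\E\|x_i\|_2^2=d$. Let $\ell_n$ be smooth functions with $\ell_n^{\prime\prime}>0$ that converge to $\ell$ locally uniformly. Fix $R>0$ and a smooth convex function $\Pi$ on the open ball of radius $2R$ that vanishes on $RB_2^d$ and tends to infinity at the boundary. Let $\tau:\R\to\R$ be smooth, with $\tau(0)=0$ and $\tau^\prime>0$.

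If the $x_i$'s do not span $\R^d$, then $V_\ell$ is unbounded and ${\cal E}=\infty$; in that case set $\beta_n=0$. Otherwise, for $y\in\R^N$, let $\beta_n(y)$ be the minimizer of the strictly convex function
\begin{equation} \label{eq:auxiliary}
\beta\to\Pi(\beta)-\sum_{i=1}^N\int_0^{\inr{\beta,x_i}}\ell_n^\prime(y_i-\tau(z))dz.
\end{equation}
Put $t_i=\tau(\inr{\beta_n,x_i})$ and $d_i=\ell_n^{\prime\prime}(y_i-t_i)\tau^\prime(\inr{\beta_n,x_i})$. By the implicit function theorem,
$$
\frac{\partial t_i}{\partial y_i}=d_i\,x_i^T\Big(\nabla^2\Pi(\beta_n)+\sum_{j=1}^Nd_jx_jx_j^T\Big)^{-1}x_i.
$$
These derivatives are nonnegative, and their sum is $d$ when $\|\beta_n\|_2<R$. Let $(y_i,\zeta_i)$ be independent copies of a noise and of a dominating score for it, independent of the $x_i$'s. Applying \eqref{eq:score} in each coordinate,
\begin{equation} \label{eq:dof}
d\cdot Pr(\|\beta_n\|_2<R)\leq\E\sum_{i=1}^N\zeta_i\tau(\inr{\beta_n,x_i}).
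\end{equation}
Taking constant functions in \eqref{eq:score} shows that $\E\zeta=0$, and thus $\E\|\sum_i\zeta_ix_i\|_2^2=Nd\,\E\zeta^2$.

First let $\tau(z)=z$. On the event $\{{\cal E}<R\}$, the points $\beta_n$ accumulate in the set of empirical minimizers. By \eqref{eq:dof}, the Cauchy--Schwarz inequality and Fatou's lemma,
$$
d\cdot Pr({\cal E}<R)\leq\big(Nd\,\E\zeta^2\big)^{1/2}\Big(\E{\cal E}^2\IND_{\{{\cal E}<R\}}+4R^2Pr({\cal E}\geq R)\Big)^{1/2}.
$$
Part 3 is trivial if $\E{\cal E}^2=\infty$, and otherwise it follows by letting $R\to\infty$. Part 2 follows by taking $R=2r$ and using Lemma \ref{lemma:score}.

For part 1, take $R=2r$ and $y_i=W_i+rS_i$, and absorb the perturbation by choosing $\tau(z)=z+2r\tanh(nz)$. Since $2\tanh1>1$, for $|z|\geq1/n$ one has
$$
-z\ell_n^\prime(y_i-\tau(z))\geq-z\ell_n^\prime(W_i-z)\geq\ell_n(W_i-z)-\ell_n(W_i).
$$
For a fixed sample and $|z|<1/n$, both ends of this inequality are $O(1/n)$. If $V_\ell\subset f^*+rD$, then $\sum_i(\ell(W_i-\inr{\beta,x_i})-\ell(W_i))$ has a positive minimum on the sphere $\|\beta\|_2=R$. For large $n$, the radial derivative of \eqref{eq:auxiliary} is then positive on that sphere, and so $\|\beta_n\|_2<R$.

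It remains to bound the right-hand side of \eqref{eq:dof}. The linear part of $\tau$ contributes at most $4r(Nd\,\E\zeta^2)^{1/2}$. The function $\tanh(nz)$ is an average of functions ${\rm sgn}(z-t)$, and half-spaces in $\R^d$ have VC dimension $d+1$. As the $\zeta_i$'s are symmetric, Dudley's entropy bound for VC classes \cite{VW} shows that the other part contributes at most $Cr(Nd\,\E\zeta^2)^{1/2}$. By Fatou's lemma and Lemma \ref{lemma:score},
$$
d\cdot Pr(V_\ell\subset f^*+rD)\leq C\sqrt{NdI_W(r)},
$$
as claimed.
\endproof

\section{Examples} \label{sec:examples}
\subsection{The two regimes}
By \eqref{eq:worst}, Theorem \ref{thm:upper} implies the sample size estimate \eqref{eq:benchmark}, with a median of $|W|$ in place of $\|W\|_{L_2}$. If $W$ is a gaussian, Laplace or Cauchy variable of scale $\sigma$, then $Q_j(r)\lesssim\sqrt j\,r/\sigma$, and so
$$
I_W(r)\sim\min\{1,r^2/\sigma^2\}.
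$$
Thus the two regimes of \cite{M14} are the two branches of the smallest function $I_W$ that is possible for a given median. For other noises, the best loss can behave very differently.

\subsection{Bounded noise}
Assume that $Pr(|W|>1-t)=t^\gamma$ for $0\leq t\leq1$; the uniform noise corresponds to $\gamma=1$. Then $Q_j(r)\sim_\gamma\min\{1,2^{j/\gamma}r\}$, and for $r\leq1/2$,
$$
I_W(r)\sim_\gamma
\begin{cases}
r^\gamma & {\rm if} \ \gamma<2,\\
r^2\log(1/r) & {\rm if} \ \gamma=2,\\
r^2 & {\rm if} \ \gamma>2.
\end{cases}
$$
Hence, for $\gamma<2$ and $N\gtrsim d$, the best accuracy in linear regression is of the order of $(d/N)^{1/\gamma}$, for every design that satisfies the small-ball condition.

Next, consider the persistence problem studied in \cite{M14}, in which $F$ consists of the linear functionals indexed by $B_1^n$, and $\mu$ is isotropic and $L$-subgaussian. For $n^{-1/2}\leq r\leq c$, both sides of \eqref{eq:answer} are of the order of $\log(enr^2)/(r^2I_W(r))$. If the noise is uniform in $[-1,1]$ and $\log n\lesssim_LN\leq n^{3/2}$, the optimal accuracy satisfies
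$$
r^2\sim_L\left(\frac{\log(en/N^{2/3})}N\right)^{2/3},
$$
whereas \eqref{eq:benchmark} gives $r^2\sim N^{-1/2}$, up to a logarithm.

\subsection{Noise with an atom}
Assume that $W=0$ with probability $\alpha\leq1/2$ and that otherwise $W$ is gaussian with variance $\sigma^2$. Then
$$
I_W(r)\sim\alpha^2+\min\{1,r^2/\sigma^2\}.
$$
For $r\leq\alpha\sigma$ the sample complexity is the local dimension divided by $\alpha^2$. This extends the threshold $d/\alpha^2$ of \cite{DNS,CS} to general convex classes and to heavy-tailed designs.

The position of the atom matters as well. If $|W|$ has a single atom, of mass $\alpha$ and located at $y$, then $I_W(r)\sim\alpha^2/Pr(|W|\geq y)$ as $r\to0$. As the atom moves from the centre of the noise to the edge of its support, the number of observations that convex losses require in $\R^d$ decreases from $d/\alpha^2$ to $d/\alpha$.

\end{document}
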